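# Exact Uniform Convergence Rates for Trimmed Spline Series Estimators with Arbitrary Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best sup-norm rate that tensor-product spline least squares can attain on an $\ell^q$ ball in $\mathbb R^d$, $1<q<\infty$, over all placements of the knots. For regression functions of smoothness $p$ it is $(n/L_n)^{-p/(2p+d_q)}$, where $d_q>d$ and $L_n\in\{1,\log n\}$ are explicit. The effective dimension $d_q$ is $5/2$ for the disc and $4$ for the Euclidean ball in $\mathbb R^3$. It tends to $d(d+1)/2$ as the ball approaches the cube, although the cube itself has effective dimension $d$. Explicit knots attain the rate with beta-mixing regressors and heavy-tailed martingale difference errors. No smooth, positively curved convex set admits a better rate than the Euclidean ball. The upper bound rests on a stability theorem: on every convex body that is symmetric in each coordinate, the least squares projection onto splines is bounded in sup norm, however the boundary cuts the grid. No bound of this kind holds uniformly over all convex bodies.

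**JEL Classification:** C14, C32

**Keywords:** Series regression; Trimming; Uniform convergence rates; Knot placement; Lebesgue constant; Weak dependence

## 1 Introduction

Consider the regression model
$$Y_i=h_0(X_i)+\epsilon_i,\qquad E[\epsilon_i\mid X_i]=0,$$
with $d\ge2$ regressors and a function $h_0$ of Hölder smoothness $p$. To accommodate regressors with unbounded support, Chen and Christensen (2015, henceforth CC) multiply the sieve basis by the indicator of a compact convex set $\mathcal D$, and they suggest $\ell^q$ balls for this purpose. Their optimality theorem takes $\mathcal D=[0,1]^d$. There, spline least squares (LS) attains the minimax sup-norm rate $(n/\log n)^{-p/(2p+d)}$ of Stone (1982).

We ask what the same estimator can achieve on the balls, when the knots may be placed in any way. The question also arises without trimming, whenever the support of the regressors is a ball.

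For $1<q<\infty$, put $\theta=1-1/q$ and
$$G_l=(d+q-1)(1-\theta^l)-l,\qquad d_q=d+(q-1)\max_{0\le l\le d-1}G_l. \tag{1}$$
Let $L_n=\log n$ if the maximum is attained at some $l\le d-2$, and let $L_n=1$ otherwise. We show that the best rate is exactly
$$r_{n,q}=(n/L_n)^{-p/(2p+d_q)}. \tag{2}$$
The lower bound allows any number of knots and any mesh ratio. It also allows knots that depend on the regressors, such as sample quantiles.

The loss comes from the variance. Every grid fine enough to control the bias cuts small pieces off a curved boundary, and some spline is supported on each such piece. The exponent $d_q$ measures how large the smallest piece can be made.

To match the lower bound we must show that these pieces do not also inflate the bias. This requires a sup-norm bound on the LS projection. On intervals such bounds are classical (de Boor, 1976; Shadrin, 2001). Empirical versions are due to Huang (2003) for splines and to CC for wavelets. The corresponding rate results, including those of Belloni et al. (2015) and Cattaneo, Farrell and Feng (2020), use cells of comparable size. After trimming, the ratio between the volumes of adjacent cells is unbounded. We prove a bound that does not depend on this ratio.

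Small cut cells are a familiar source of ill-conditioning in numerical analysis; see de Prenter et al. (2022). The closest work to our stability theorem is Mößner and Reif (2008), who obtain stable bases on domains by normalizing and selecting B-splines. We use their normalization idea, but a stable basis does not by itself bound the projection in sup norm. We have found neither the exact rate over arbitrary knots nor the projection bound in the literature.

Section 2 gives the rates and Section 3 the stability results. Section 4 collects the facts about splines that we use. All proofs are in Section 5.

**Notation.** A convex body is a compact convex set with nonempty interior. We write $|A|$ for the volume of a set, $\|x\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the sup norm on $\mathcal D$ and its operator norm. The unit $\ell^q$ ball is $\mathcal B_q$, and $e_j$ is the $j$th coordinate vector. Positive constants $c,C$ may change from line to line and do not depend on $n$. The symbols $\lesssim$ and $\asymp$ hide such constants. "With probability approaching one" is abbreviated wpa1.

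## 2 Uniform Convergence Rates

### 2.1 Estimator and assumptions

Fix a convex body $\mathcal D$ and a degree $r\ge1$. Choose a locally finite set of knots on each axis. Let $S$ be the tensor product of the corresponding spaces of $C^{r-1}$ splines of degree $r$, restricted to $\mathcal D$. The estimator is any measurable solution
$$\widehat h\in\arg\min_{h\in S}\sum_{i:X_i\in\mathcal D}(Y_i-h(X_i))^2 .$$
This includes the weighted estimator of CC with a spline basis.

The knots divide $\mathbb R^d$ into boxes. A *cell* is an intersection of $\mathcal D$ with one of these boxes that has nonempty interior. Let $\mathcal H$ be the unit ball of the Hölder space of smoothness $p$ on $\mathbb R^d$, where $0<p\le r+1$.

**Assumption 1.** (i) $\{X_i\}$ is strictly stationary, and on $\mathcal D$ its marginal law has a density bounded away from zero and infinity. (ii) On $\mathcal D$, the function $h_0$ agrees with a member of $\mathcal H$.

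The lower bounds hold already in the following favorable model.

**Assumption 2.** The $X_i$ are i.i.d. The $\epsilon_i$ are i.i.d. $N(0,1)$ and independent of the regressors.

The upper bounds use conditions of the type imposed by CC, indexed by a number $D\ge d$.

**Assumption 3($D$).**

1. The errors are strictly stationary. With $\mathcal F_{i-1}=\sigma(X_i,\epsilon_{i-1},X_{i-1},\dots)$, they satisfy $E[\epsilon_i\mid\mathcal F_{i-1}]=0$ and $E[\epsilon_i^2\mid\mathcal F_{i-1}]\le C$.
2. $E|\epsilon_i|^{2+D/p}<\infty$.
3. The beta-mixing coefficients of $\{X_i\}$ satisfy $\beta(b)=o(b^{-\gamma})$ for some $\gamma>\max\{1,D/(2p)\}$.

Assumption 2 implies Assumption 3($D$) for every $D$. We say that *the error is at least of order $a_n$* if there are functions $h_{0,n}\in\mathcal H$ such that, for data generated with $h_0=h_{0,n}$,
$$\lim_{c\downarrow0}\liminf_{n\to\infty}\mathbb P\big(\|\widehat h-h_{0,n}\|_\infty\ge ca_n\big)=1 .$$

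### 2.2 A lower bound for arbitrary knots

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. Let the number and positions of the knots be arbitrary measurable functions of $X_1,\dots,X_n$.*

*(a) If $\mathcal D=\mathcal B_q$ with $1<q<\infty$, the error is at least of order $r_{n,q}$.*

*(b) If $\mathcal D$ has a $C^2$ boundary with everywhere positive Gaussian curvature, the error is at least of order $r_{n,2}$.*

**Remark 2.1.** Since $G_1=(d-1)/q$, we always have $d_q>d$. In the plane, $d_q=3-1/q$ and $L_n=1$. For the Euclidean ball,
$$d_2=2d+1-l-(d+1)2^{-l},\qquad l=\lfloor\log_2d\rfloor .$$
This gives $5/2,\ 4,\ 23/4,\ 15/2$ for $d=2,3,4,5$, with $L_n=\log n$ when $d\ge3$. As $q\downarrow1$ we have $d_q\to d$. As $q\to\infty$ we have $(q-1)G_l\to l(d-1)-l(l-1)/2$, and hence $d_q\to d(d+1)/2$.

### 2.3 Attainability of the lower bound

Call $\mathcal D$ *coordinate-symmetric* if, for some $z\in\mathbb R^d$, it is invariant under each of the $d$ reflections $x_j\mapsto2z_j-x_j$. On such sets the upper bound reduces to a question about cell volumes.

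**Lemma 2.1.** *Let $\mathcal D$ be coordinate-symmetric, and let Assumptions 1 and 3($D$) hold. Let $L$ be either $1$ or $\log n$, and let $m\asymp(n/L)^{1/(2p+D)}$. Suppose the knots are nonrandom and:*

*(i) all gaps between consecutive knots are $\asymp1/m$;*

*(ii) every cell has volume at least $cm^{-D}$;*

*(iii) if $L=1$, then for every $\lambda\ge1$ at most $C\lambda^C$ cells have volume at most $\lambda m^{-D}$.*

*Then $\|\widehat h-h_0\|_\infty=O_p(m^{-p})$, uniformly over $h_0\in\mathcal H$.*

The optimal knots have $q$th powers that lie on nested dyadic lattices. Let $m^q$ be a power of two, and on every axis use the knots
$$\pm\frac{u^{1/q}}m,\qquad u\in\{0\}\cup\bigcup_{i\ge0}\Big([2^i,2^{i+1})\cap2^{\lfloor\theta i\rfloor}\mathbb Z\Big). \tag{3}$$
Divisibility then keeps the interior grid vertices away from the boundary.

**Lemma 2.2.** *On $\mathcal B_q$, the knots (3) satisfy conditions (i)–(iii) with $D=d_q$ and $L=L_n$.*

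The two lemmas together give the matching upper bound.

**Theorem 2.2.** *Let $\mathcal D=\mathcal B_q$ with $1<q<\infty$, and let Assumptions 1 and 3($d_q$) hold. Use the knots (3) with $m\asymp(n/L_n)^{1/(2p+d_q)}$. Then, uniformly over $h_0\in\mathcal H$,*
$$\|\widehat h-h_0\|_\infty=O_p(r_{n,q}).$$

The placement of the knots affects the exponent. We have $d_2<2d$, whereas equal spacing gives $2d$.

**Theorem 2.3.** *Let $\mathcal D=\mathcal B_2$ with $d\ge3$, and let Assumption 1 hold. On every axis use the knots $M^{-1}\mathbb Z$, where $M=M_n$ is a nonrandom positive integer.*

*(a) Under Assumption 2, the error is at least of order $(n/\log n)^{-p/(2p+2d)}$ for every sequence $M_n$.*

*(b) Under Assumption 3($2d$), this rate is attained when $M\asymp(n/\log n)^{1/(2p+2d)}$.*

**Discussion of related results.** These theorems are consistent with CC, whose optimal rate is stated for the cube. On the cube, CC and Belloni et al. (2015) obtain the variance term $\sqrt{K\log n/n}$ for a sieve of dimension $K$, improving on the term $K/\sqrt n$ of Newey (1997). At the best $M$ in Theorem 2.3 the error has order $K\sqrt{\log n/n}$, so Newey's dependence on $K$ reappears.

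Peng (2026) proves sup-norm suboptimality for other LS estimators, namely Lipschitz-constrained LS with $d\ge3$ and ridge regression on Legendre polynomials. Those results concern the cube.

The loss in (2) is specific to the sieve. Every point of a convex body is within $C/m$ of an uncut cube of side $1/m$, so extrapolating polynomial fits from such cubes recovers Stone's rate. The extended B-splines of Höllig, Reif and Wipper (2001) are built on the same principle.

We do not know for which sets other than axis-parallel ellipsoids Theorem 2.1(b) is sharp. Knots chosen using the responses are not covered.

## 3 Sup-norm stability of the $L^2$ projection onto trimmed spline sieves

Let $\Pi$ denote the polynomials of total degree at most $dr$. A measure $\mu$ on $\mathcal D$ is *$\kappa$-regular* if it gives no mass to the knot hyperplanes and
$$\kappa^{-1}\int_Qs^2\,dx\le\int_Qs^2\,d\mu\le\kappa\int_Qs^2\,dx$$
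for every cell $Q$ and every $s\in\Pi$. This covers all densities between $\kappa^{-1}$ and $\kappa$. In the setting of Lemma 2.1 it also covers the empirical measure wpa1. Let $P_\mu$ be the $L^2(\mu)$ projection onto $S$.

**Theorem 3.1.** *Let $\mathcal D$ be a coordinate-symmetric convex body and let $\mu$ be $\kappa$-regular. Suppose that the knots on each axis form a doubly infinite sequence and that the ratio of any two gaps is at most $\varrho$. Then*
$$\|P_\mu\|_\infty\le C(d,r,\varrho,\kappa).$$

The constant does not depend on the shape or size of $\mathcal D$, or on its position relative to the knots. Convexity alone does not give such a bound.

**Theorem 3.2.** *Let $d=3$ and $r=1$, with integer knots and $\mu$ equal to Lebesgue measure. Then $\|P_\mu\|_\infty$ is unbounded as $\mathcal D$ ranges over rotated rectangular boxes.*

## 4 Brief review of spline facts

Facts (S1)–(S3) are standard; see Schumaker (2007).

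**(S1)** If $t_j$ is a knot on axis $j$ for every $j$, then $\prod_j(x_j-t_j)_+^r$ belongs to $S$. Deleting knots yields a subspace of $S$.

**(S2)** Let $(u_k)_{k\in\mathbb Z}$ have gaps in $[1,\varrho]$. The B-spline $B_k$ is positive on $(u_k,u_{k+r+1})$ and zero elsewhere, and
$$B_k(x)\le C\min\{|x-u_k|,|x-u_{k+r+1}|\}^r .$$
On each knot interval, the $r+1$ nonzero B-splines form a basis of the polynomials of degree at most $r$. The coefficients in this basis are bounded by $C$ times the sup norm on that interval. Here $C=C(r,\varrho)$.

**(S3)** If all gaps are $\asymp1/m$, then $\inf_{s\in S}\|h-s\|_\infty\le Cm^{-p}$ for all $h\in\mathcal H$.

**(S4)** For every convex body $Q$ and every $s\in\Pi$,
$$\sup_Qs^2\le C(d,r)\,|Q|^{-1}\int_Qs^2\,dx .$$
Indeed, the statement is affine invariant, and by John's theorem an affine image of $Q$ lies between concentric balls of radii $1$ and $d$.

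## 5 Proofs

### 5.1 Proofs for Section 2

We begin with lower bounds on the bias and on the variance.

**Lemma 5.1.** *For $m\ge1$, let $h_m(x)=c_0m^{-p}\sum_j\sin(mx_j)$, where $c_0>0$ is small enough that $h_m\in\mathcal H$ for all $m$. Suppose the projection of $\mathcal D$ on some axis contains a knot-free open interval of length $1/m$. Then $\inf_{s\in S}\|h_m-s\|_\infty\ge cm^{-p}$.*

**Proof.** Take a point of $\mathcal D$ over the midpoint of the interval. Its convex hull with a fixed ball in $\mathcal D$ contains a ball of radius $c/m$ lying over the interval. Along the diameter of that ball parallel to the axis, every $s\in S$ is a polynomial of degree at most $r$. The distance on $[0,2c]$ from $\sin(\cdot+\varphi)$ to such polynomials is positive, continuous and periodic in $\varphi$. It is therefore bounded below. ∎

**Lemma 5.2.** *Let Assumptions 1 and 2 hold. Let $v=v_n$ and $N=N_n\ge1$ be nonrandom, with $nv/\log n\to\infty$. Suppose that, on an event $\mathcal A_n$ determined by the regressors, $S$ contains functions $g_1,\dots,g_N$ with the following property: the sets $\{x\in\mathcal D:g_a(x)\ne0\}$ are disjoint, have volumes $\asymp v$, and are intersections of $\mathcal D$ with axis-parallel boxes. Then, uniformly in $h_0$,*
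$$\lim_{c\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\mathcal A_n,\ \|\widehat h-h_0\|_\infty<c\sqrt{\log(2N)/(nv)}\Big)=0 .$$

**Proof.** Extend $g_a$ by zero outside $\mathcal D$, and let $n_a$ count the observations at which it is nonzero. Over a class of finite VC dimension, the ratio of empirical to true probability tends to one in probability, uniformly on sets of probability at least $cv$. This follows from the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Hence $1\le n_a\le Cnv$ for all $a$ on $\mathcal A_n$, outside an event of vanishing probability.

The normal equations give
$$\sum_ig_a(X_i)(\widehat h-h_0)(X_i)=\sum_ig_a(X_i)\epsilon_i .$$
By Cauchy–Schwarz,
$$\|\widehat h-h_0\|_\infty\ge\frac{|Z_a|}{\sqrt{n_a}},\qquad Z_a=\frac{\sum_ig_a(X_i)\epsilon_i}{(\sum_ig_a(X_i)^2)^{1/2}} .$$
Given the regressors, the $Z_a$ are independent standard normal variables. Finally, $\max_a|Z_a|/\sqrt{\log(2N)}$ is bounded away from zero in probability, uniformly in $N$. ∎

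We also need the size of a corner piece. Let $t\in[0,\infty)^d$ have *slack* $\sigma=m^q-\sum_jt_j^q>0$, and put
$$O_t=\{x\in m\mathcal B_q:x_j>t_j\text{ for all }j\}.$$
The mean value theorem gives, for all sufficiently small $c=c(d,q)$,
$$\prod_j\Big(t_j,\ t_j+c\min\Big\{1,\frac{\sigma}{\max(1,t_j)^{q-1}}\Big\}\Big)\ \subset\ O_t\ \subset\ \prod_j\Big(t_j,\ t_j+\frac{\sigma}{t_j^{q-1}}\Big). \tag{4}$$

**Proof of Theorem 2.1.** Put $m=(n/L_n)^{1/(2p+d_q)}$, with $q=2$ in part (b), and take $h_{0,n}=h_m$. Then $m^{-p}=r_{n,q}$. On the event that Lemma 5.1 applies, there is nothing more to prove. On its complement, dilate by $m$. Every open unit interval in a coordinate projection of $m\mathcal D$ then contains a knot.

Let $l$ be the smallest maximizer in (1), and put $k=d-l-1$. Thus $k\ge1$ exactly when $L_n=\log n$. We choose a grid vertex greedily, as in the classical argument for gaps between sums of squares (Bambah and Chowla, 1947).

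*Part (a).* Choose knots $t_1,\dots,t_k$ in $[m/(4d),m/(2d)]$. Write $\sigma_j=m^q-\sum_{i\le j}t_i^q$, so that $\sigma_k\asymp m^q$. For $j=k+1,\dots,d$ in turn, choose a knot $t_j$ with
$$1<\sigma_{j-1}^{1/q}-t_j<2 .$$
For large $m$ this gives $\sigma_j\asymp t_j^{q-1}\asymp\sigma_{j-1}^\theta$. Therefore
$$t_{k+1+i}^{q-1}\asymp m^{(q-1)\theta^i}\quad(0\le i\le l),\qquad\sigma_d\asymp m^{(q-1)\theta^l}.$$
In particular, $\sigma_d\lesssim t_j^{q-1}$ for every $j$. By (4), $O_t$ has bounded diameter. Since $k+\sum_{i=0}^l\theta^i-d\theta^l=G_l$, (4) also gives
$$|O_t|\asymp\prod_j\frac{\sigma_d}{t_j^{q-1}}\asymp m^{-(q-1)G_l}.$$

In the original units this set has volume $\asymp v:=m^{-d_q}$, and $nv=m^{2p}L_n$. By (S1), it is exactly the set where some member of $S$ is nonzero.

If $k=0$, apply Lemma 5.2 with $N=1$. If $k\ge1$, repeat the construction with $N\asymp m$ values of $t_1$, separated by more than the diameter bound. The resulting sets are disjoint. In both cases $\log(2N)\asymp L_n$, and Lemma 5.2 gives the order $m^{-p}$.

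*Part (b).* Place the origin inside $\mathcal D$, and let $F$ be the square of its Minkowski functional. Then $m\mathcal D=\{F\le m^2\}$. By positive curvature and homogeneity, $F$ is strongly convex with Lipschitz gradient. The same holds for
$$F_j(x_1,\dots,x_j)=\min_{x_{j+1},\dots,x_d}F(x).$$
Put $\sigma_j=m^2-F_j(t_1,\dots,t_j)$.

Let $y\in\partial\mathcal D$ have outer normal proportional to $e_1+\dots+e_{k+1}$. Choose knots $t_1,\dots,t_k$ within $\varepsilon m$ of $my_1,\dots,my_k$, where $\varepsilon$ is small and fixed. Since $\partial_{k+1}F(y)\neq0$, we have $F_k(y_1,\dots,y_k)<1$. Hence $\sigma_k\asymp m^2$.

For $j>k$, the set $\{x:F_j(t_1,\dots,t_{j-1},x)\le m^2\}$ is an interval of length $\asymp\sigma_{j-1}^{1/2}$. Choose a knot $t_j$ between $1$ and $2$ units below its right endpoint. Then
$$\sigma_j\asymp\partial_jF_j(t_1,\dots,t_j)\asymp\sigma_{j-1}^{1/2}.$$
The final vertex $t$ lies within $C\sigma_j^{1/2}$ of the minimizer defining $F_j(t_1,\dots,t_j)$. At that minimizer, $\partial_jF=\partial_jF_j$. Since $\sigma_j=o(\sigma_{j-1})$, it follows that $\partial_jF(t)\asymp\sigma_{j-1}^{1/2}$ for $j>k$.

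If the first $k$ coordinates are exactly $my_1,\dots,my_k$, then the right endpoint at step $k+1$, together with its minimizer, is the point $my$. By continuity, $t/m$ is close to $y$ for small $\varepsilon$ and large $m$. Hence $\partial_jF(t)\asymp m$ for $j\le k$.

Convexity and the Lipschitz bound on $\nabla F$ now place $\{x\in m\mathcal D:x_j>t_j\text{ for all }j\}$ between two boxes with sides $\asymp\sigma_d/\partial_jF(t)$. These are the side lengths of part (a) with $q=2$, and the proof ends in the same way. ∎

**Proof of Lemma 2.1.** Let $\mathcal P\supset S$ be the space of functions that belong to $\Pi$ on each cell and vanish outside $\mathcal D$. For each cell $Q$, choose a basis $\{b_{Q,a}\}$ of $\Pi1_Q$ that is orthonormal under the law of $X_i$. By (S4), $|b_{Q,a}|\le C|Q|^{-1/2}$. The full basis vector therefore has Euclidean norm at most $\zeta=Cm^{D/2}$.

Lemma 2.2 of CC states the following. If $b\le n/2$ and $\beta(b)n/b\to0$, then the empirical Gram matrix of $K$ orthonormal functions with envelope $\zeta$ differs from the identity by $O_p(\zeta\sqrt{b\log K/n})$ in spectral norm, provided this rate tends to zero. Take $b\asymp n^{1/(1+\gamma)}$. The rate then tends to zero because $\gamma>D/(2p)$.

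Let $\mathcal E_n$ be the event that this difference is at most $1/2$. It holds wpa1. On $\mathcal E_n$ the empirical measure, restricted to $\mathcal D$, is $\kappa$-regular for a fixed $\kappa$. By Theorem 3.1, which is proved independently below, the empirical projection $P_n$ onto $S$ satisfies $\|P_n\|_\infty\le C$. By (S3),
$$\|P_nh_0-h_0\|_\infty\le Cm^{-p}.$$

Let $\check h$ be the LS fit of the errors on $\mathcal P$. Since $S\subset\mathcal P$, we have $\widehat h-P_nh_0=P_n\check h$. Put $w_{Q,a}=|Q|^{1/2}b_{Q,a}$, so that $|w_{Q,a}|\le C1_Q$. The Gram matrix of $\mathcal P$ is block diagonal, so on $\mathcal E_n$
$$\|\widehat h-P_nh_0\|_\infty\le C\|\check h\|_\infty\le C\max_{Q,a}\frac1{n|Q|}\Big|\sum_iw_{Q,a}(X_i)\epsilon_i\Big|. \tag{5}$$

We truncate as in CC. Let $\epsilon_i'$ be $\epsilon_i1\{|\epsilon_i|\le m^p\}$ minus its conditional mean given $\mathcal F_{i-1}$. The moment condition gives $E|\epsilon_i-\epsilon_i'|\le Cm^{-p-D}$. By (ii), the terms $\epsilon_i-\epsilon_i'$ contribute $O_p(m^{-p})$ to (5).

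The martingale $\sum_iw_{Q,a}(X_i)\epsilon_i'$ has increments bounded by $Cm^p$. On $\mathcal E_n$ its predictable variation is at most $Cn|Q|$. For a martingale $Z$ with increments bounded by $B$ and predictable variation $V$, Freedman (1975) gives
$$\mathbb P(|Z|\ge x,\ V\le y)\le2\exp\{-x^2/(2y+2Bx)\}.$$
We have $nm^{-2p}\asymp Lm^D$. So for $A\ge1$, the probability that $\mathcal E_n$ holds and the maximum in (5), formed with the $\epsilon_i'$, exceeds $Am^{-p}$ is at most
$$C\sum_Q\exp\big(-cALm^D|Q|\big).$$
This tends to zero as $A\to\infty$, uniformly in large $n$. When $L=\log n$, use (ii) and the fact that there are $O(m^d)$ cells. When $L=1$, group the cells by dyadic ranges of $m^D|Q|$ and use (ii) and (iii). ∎

**Proof of Lemma 2.2.** Dilate by $m$. The gaps adjacent to $0$ equal $1$. Every other gap has the form $q^{-1}2^{\lfloor\theta i\rfloor}\xi^{-\theta}$ with $\xi\in[2^i,2^{i+1}]$, and so lies in $[1/(4q),1/q]$. This proves (i).

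By symmetry, it suffices to consider cells in the positive orthant whose innermost vertex satisfies $t_1\ge\dots\ge t_d\ge0$. Put $u_j=t_j^q$ and $\sigma_j=m^q-u_1-\dots-u_j$. All the $\sigma_j$ are positive integers.

Suppose $u_j\in[2^i,2^{i+1})$. Then $m^q,u_1,\dots,u_j$ are all multiples of $2^{\lfloor\theta i\rfloor}$, and hence so is $\sigma_j$. Thus $\sigma_j\ge u_j^\theta/4$, which also holds if $u_j=0$. It follows that
$$\max(1,t_j)^{q-1}\le\sigma_{j-1}^\theta\le\sigma_j^\theta+u_j^\theta\le5\sigma_j. \tag{6}$$
Iterating (6) and using $\sigma_{j-1}\le m^q$, we obtain
$$\max(1,t_j)^{q-1}\le C\min\big\{m^{q-1},\ \sigma_d^{\theta^{-(d-j)}}\big\}.$$

Define $x\in[0,1]$ by $\min\{\sigma_d,m^{q-1}\}=m^{(q-1)x}$. The cell contains the inner box in (4), so its volume is at least
$$c\,m^{-(q-1)g(x)},\qquad g(x)=\sum_{i=0}^{d-1}\min\{1,\theta^{-i}x\}-dx. \tag{7}$$
The function $g$ is concave, and it is linear between the points $0,\theta^{d-1},\dots,\theta,1$. Its values there are $g(0)=0$ and $g(\theta^l)=G_l$. Hence the volume is at least $cm^{d-d_q}$, which is (ii) after undoing the dilation.

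For (iii), suppose $L_n=1$. Then $\theta^{d-1}$ is the only maximizer of $g$, and
$$g(x)\le G_{d-1}-c(x-\theta^{d-1})\qquad\text{for }x\ge\theta^{d-1}.$$
By (7), a dilated cell of volume at most $\lambda m^{d-d_q}$ satisfies $m^{x-\theta^{d-1}}\le C\lambda^C$. If some such cell has $x=1$, then $m\le C\lambda^C$, and the claim follows because there are only $O(m^d)$ cells.

Otherwise, every such cell has $\sigma_d\le C\lambda^Cm^{q\theta^d}$. Apply (6) forward from $\sigma_0=m^q$ and backward from $\sigma_d$. This gives
$$c\,m^{q\theta^j}\le\sigma_j\le C\lambda^Cm^{q\theta^j}\qquad(0\le j\le d).$$
Since $a^{1/q}-b^{1/q}\le(a-b)/a^\theta$ for $0\le b<a$, we get
$$0<\sigma_{j-1}^{1/q}-t_j\le\sigma_j/\sigma_{j-1}^\theta\le C\lambda^C .$$
Given $t_1,\dots,t_{j-1}$, there are thus at most $C\lambda^C$ choices of $t_j$. Multiplying over $j$ proves (iii). ∎

**Proof of Theorem 2.3.** After dilation by $M$, the innermost vertex of each cell has a positive integer slack. By (4), every cell has volume at least $cM^{-2d}$ in the original units. Part (b) follows from Lemma 2.1.

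For part (a), put $m=(n/\log n)^{1/(2p+2d)}$ and take $h_{0,n}=h_m$. If $M\le m$, Lemma 5.1 applies. Otherwise, by Lemma 5.2, it suffices to find at least $m^{1/2}$ functions as in that lemma, with $v=m^{-2d}$.

If $M>m^2$, keep only every $\lceil M/m^2\rceil$th knot. Then use tensor-product B-splines with disjoint supports inside $\mathcal D$.

If $m<M\le m^2$, dilate by $M$ and set $t_j=\lfloor M/(2d)\rfloor$ for $j\ge4$. Choose an integer $\sigma\in[(M/m)^2,(M/m)^2+4]$ such that
$$u=M^2-\sigma-\sum_{j\ge4}t_j^2\equiv1\pmod4 .$$
Then $\sigma\lesssim M$ and $u\asymp M^2$.

As $u\to\infty$ through this residue class, the equation $t_1^2+t_2^2+t_3^2=u$ has at least $u^{1/2-o(1)}$ integer solutions (Siegel, 1935). After division by $\sqrt u$, the solutions equidistribute on the sphere (Duke, 1988; Duke and Schulze-Pillot, 1990). For large $n$, at least $u^{1/3}$ of them therefore have $t_1,t_2,t_3\ge\sqrt u/10$.

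By (4), the corresponding sets $O_t$ have bounded diameter, so a fixed fraction of them can be chosen disjoint. Their volumes in the original units are $\asymp(\sigma/M^2)^d\asymp m^{-2d}$. Fact (S1) supplies the required functions. ∎

### 5.2 Proofs for Section 3

**Proof of Theorem 3.1.** Constants in this proof depend only on $d,r,\varrho,\kappa$. Translate, dilate and rescale $\mu$ so that the center of symmetry is $0$ and all gaps lie in $[1,\varrho]$. Symmetry and convexity give
$$x\in\mathcal D,\quad|y_j|\le|x_j|\text{ for all }j\quad\Longrightarrow\quad y\in\mathcal D. \tag{8}$$
The same holds for the interior of $\mathcal D$.

*Step 1: a univariate basis adapted to the center.* Fix an axis. After a reflection if necessary, number its knots so that $u_0\le0\le(u_0+u_1)/2$. For each $k\in\mathbb Z$ we define a function $\phi_k$, an open interval $I_k$ outside which it vanishes, an anchor $t_k$, a direction $\delta_k$ and an order $o_k$.

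| Type | $\phi_k$ | $I_k$ | $t_k$ | $\delta_k$ | $o_k$ |
|---|---|---|---|---|---|
| right, $k\ge1$ | $B_k$ | $(u_k,u_{k+r+1})$ | $u_k$ | $+1$ | $r$ |
| left, $k\le-r-1$ | $B_k$ | $(u_k,u_{k+r+1})$ | $u_{k+r+1}$ | $-1$ | $r$ |
| central, $-r\le k\le0$ | see below | $(u_{-r},u_{r+1})$ | $0$ | $+1$ | $-k$ |

For central $k$, let $\phi_k$ be the combination of $B_{-r},\dots,B_0$ that equals $x^{o_k}$ on $[u_0,u_1]$. The $\phi_k$ form a basis of the spline space. For $x\in I_k$,
$$|x|=|t_k|+|x-t_k|,\qquad|x-t_k|\le C,\qquad|\phi_k(x)|\le C|x-t_k|^{o_k}. \tag{9}$$
For noncentral $k$, the last bound is (S2). For central $k$, we have $\phi_k(x)=x^{o_k}+b(u_0-x)_+^r$ on $[u_{-1},u_1]$, where $|b|\le C$ and $(u_0-x)_+\le|x|$. Outside that interval, $|x|\ge1/2$ and $\phi_k$ is bounded.

For $0<a\le1/2$, the coefficient of $\phi_k$ in a spline $s$ is at most
$$Ca^{-o_k}\max_{0\le y\le a}|s(t_k+\delta_ky)| \tag{10}$$
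in absolute value. Indeed, $s$ is a single polynomial on this segment. For central $k$, the coefficient is its Taylor coefficient of order $o_k$ at $0$. Otherwise it is the coefficient of $B_k$, so we use (S2) and lose a factor $Ca^{-r}$ in extending the polynomial to the whole knot interval.

*Step 2: a normalized tensor basis.* For $k\in\mathbb Z^d$, let $\phi_k$ be the tensor product of these functions. Write $t_k,\delta_k,o_k$ for the vectors of anchors, directions and orders, and put $F_k=\mathcal D\cap\prod_jI_{k_j}$. Up to the knot hyperplanes, $F_k$ is a union of cells.

By (8) and (9), $\phi_k$ vanishes on $\mathcal D$ unless $t_k$ is interior to $\mathcal D$. From now on we consider only such $k$. A ball of radius $R\ge1$ contains $t_k$ for at most $CR^d$ indices. Define
$$a_j(k)=\max\{a\in[0,1]:t_k+a\delta_{kj}e_j\in\mathcal D\},\qquad v_k=\prod_ja_j(k),\qquad\psi_k=\phi_k\prod_ja_j(k)^{-o_{kj}}.$$

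If $x\in F_k$, then $t_k+|x_j-t_{kj}|\delta_{kj}e_j\in\mathcal D$ by (8) and (9). Hence
$$a_j(k)\ge\min\{1,|x_j-t_{kj}|\}\ge c|x_j-t_{kj}|\qquad(x\in F_k). \tag{11}$$
It follows that $|\psi_k|\le C1_{F_k}$ on $\mathcal D$ and that $\mu(F_k)\le Cv_k$.

By convexity, $\mathcal D$ contains the box with corner $t_k$ and edges $\delta_{kj}a_j(k)e_j/d$. This box lies in one cell. Let $s=\sum_k\alpha_k\psi_k$. Applying (10) in each coordinate and then (S4) shows that $v_k\alpha_k^2$ is at most $C$ times the integral of $s^2$ over this box. These boxes have bounded overlap, as do the $F_k$. By regularity of $\mu$,
$$\int s^2\,d\mu\asymp\sum_kv_k\alpha_k^2 .$$

For a set $A$ of indices, let $P_A$ be the $L^2(\mu)$ projection onto the span of $\{\psi_l:l\in A\}$. The Gram matrix $G$ of $\{v_l^{-1/2}\psi_l:l\in A\}$ has spectrum in $[c,C]$. Its $(k,l)$ entry vanishes when $\|t_k-t_l\|$ exceeds a constant. The series $G^{-1}=C^{-1}\sum_{i\ge0}(I-G/C)^i$ therefore gives
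$$|(G^{-1})_{kl}|\le C\rho^{\|t_k-t_l\|}$$
for some fixed $\rho<1$, as in Demko, Moss and Smith (1984). Thus, for $k\in A$, the coefficient of $\psi_k$ in $P_Af$ is bounded by
$$Cv_k^{-1/2}\sum_{l\in A}\rho^{\|t_k-t_l\|}\|f1_{F_l}\|_{L^2(\mu)}. \tag{12}$$

If $A$ contains all indices, (12) involves the unbounded ratios $(v_l/v_k)^{1/2}$. We next find a smaller $A$ on which these ratios grow only polynomially with distance.

*Step 3: thin directions.* Put $\tau_j(k)=\min\{1,|t_{kj}|\}$. For $0<\eta\le1$, let
$$J_\eta(k)=\{j:a_j(k)<\eta\tau_j(k)\}.$$
A coordinate of central type never belongs to this set. Fix $k$ and $\eta$, and abbreviate $t=t_k$, $a_j=a_j(k)$, $\tau_j=\tau_j(k)$ and $J=J_\eta(k)$. Set
$$W=\{x\in\mathcal D:\delta_{kj}(x_j-t_j)>0\text{ for all }j\in J\}.$$
We claim that, for $R\ge1$,
$$x\in W,\quad\|x-t\|\le R\quad\Longrightarrow\quad|x_j-t_j|\le CRa_j/\eta\ \text{ for every }j. \tag{13}$$

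This is clear if $a_j=1$. Otherwise $(|t_1|,\dots,|t_d|)+a_je_j$ is a boundary point of $\mathcal D$. By symmetry, it has an outer normal $\nu$ with nonnegative entries, and
$$\sum_i\nu_i(|y_i|-|t_i|)\le\nu_ja_j\qquad(y\in\mathcal D). \tag{14}$$
Here $\nu_j>0$, because $t$ is interior. Taking $y=t+a_i\delta_{ki}e_i$ gives $\nu_ia_i\le\nu_ja_j$ for every $i$.

Now take $y=x$. For $i\in J$ we have $|x_i|\ge|t_i|$. For $i\notin J$,
$$|t_i|-|x_i|\le\min\{|t_i|,R\}\le R\tau_i\le Ra_i/\eta .$$
So (14) gives $|x_j|-|t_j|\le a_j(1+dR/\eta)$. If $j\in J$, the left side equals $|x_j-t_j|$. If $j\notin J$, then
$$|x_j-t_j|\le\min\{R,|x_j|+|t_j|\}\le(|x_j|-|t_j|)_++2R\tau_j,$$
and $\tau_j\le a_j/\eta$. This proves (13).

*Step 4: induction on the number of thin directions.* Let $\|f\|_\infty\le1$ and write $P_\mu f=\sum_l\alpha_l\psi_l$. Define
$$\Gamma=\max_l|\alpha_l|,\qquad\Gamma_h(\eta)=\max\{|\alpha_l|:\#J_\eta(l)\le h\},$$
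where an empty maximum is zero. In particular, $\Gamma_{-1}(\eta)=0$. We show that, for $0\le h\le d$ and $\eta,\eta'\in(0,1]$,
$$\Gamma_h(\eta)\le C\eta^{-d/2}\big(1+\Gamma_{h-1}(\eta')+\sqrt{\eta'}\,\Gamma\big). \tag{15}$$

Fix $k$ with $\#J\le h$, keeping the notation of Step 3. Put
$$A=\{l:\delta_{kj}(l_j-k_j)\ge0\text{ for all }j\in J\},\qquad g=\sum_{l\notin A}\alpha_l\psi_l .$$
The normal equations give $P_\mu f-g=P_A(f-g)$.

Let $W_R$ be the union of the $F_l$ with $l\in A$ and $\|t_l-t\|\le R$. Then $W_R\subset W$. By (13), $W_R$ lies in a box with sides $CRa_j/\eta$. Since $W_R$ is a union of cells,
$$\mu(W_R)\le C(R/\eta)^dv_k .$$

Consider $l\notin A$ such that $F_l$ meets $W_R$. There are at most $CR^d$ such indices. For some $j\in J$ we have $\delta_{kj}(l_j-k_j)<0$. The index $l_j$ cannot be of the noncentral type opposite to $k_j$, since then $F_l$ would miss $W$. So either $l_j$ is central, or its anchor is on the same side as $t_j$ and at least one unit nearer to $0$. In the second case, (11) gives $a_j(l)=1$. In both cases $j\notin J_{\eta'}(l)$. There are now two possibilities.

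- **$J_{\eta'}(l)\subset J$.** The inclusion is then strict, so $|\alpha_l|\le\Gamma_{h-1}(\eta')$.

- **Some $i\notin J$ belongs to $J_{\eta'}(l)$.** Take $x\in F_l\cap W_R$. By (9) and (13),
$$\tau_i(l)\le\min\{1,|x_i|\}\le\tau_i+|x_i-t_i|\le CRa_i/\eta .$$
By (11), the width of $F_l$ in direction $i$ is at most $Ca_i(l)\le C\eta'Ra_i/\eta$. Since $F_l\cap W_R$ is a union of cells,
$$\mu(F_l\cap W_R)\le C\eta'(R/\eta)^dv_k .$$

Using bounded overlap for the first group and $|\alpha_l|\le\Gamma$ for the second, we obtain
$$\|(f-g)1_{W_R}\|_{L^2(\mu)}\le C(R/\eta)^{d/2}v_k^{1/2}\big(1+\Gamma_{h-1}(\eta')+R^d\sqrt{\eta'}\,\Gamma\big).$$
By (12),
$$|\alpha_k|\le Cv_k^{-1/2}\sum_{R=1}^\infty R^d\rho^R\|(f-g)1_{W_R}\|_{L^2(\mu)} .$$
These two inequalities prove (15).

It follows by induction on $h$ that, for all $\eta,\varepsilon\in(0,1]$,
$$\Gamma_h(\eta)\le C_{h,\eta,\varepsilon}+\varepsilon\Gamma .$$
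The case $h=-1$ is trivial. For the inductive step, let $C\ge1$ be the constant in (15). Choose $\eta'$ so that $C\eta^{-d/2}\sqrt{\eta'}\le\varepsilon/2$. Then apply the inductive hypothesis to $\Gamma_{h-1}(\eta')$ with tolerance $\varepsilon\eta^{d/2}/(2C)$.

Finally, $\Gamma=\Gamma_d(1)$ is finite. Taking $\varepsilon=1/2$ gives $\Gamma\le C$. The $\psi_l$ are bounded and have bounded overlap, so $\|P_\mu f\|_\infty\le C$. ∎

**Proof of Theorem 3.2.** Let
$$\ell(x)=x_1+x_2+x_3-\tfrac12,\qquad H=\{\ell=0\},\qquad\Sigma_\varepsilon=\{|\ell|\le\varepsilon\}\quad(0<\varepsilon<\tfrac12).$$
These sets are invariant under the lattice $\Lambda=\{k\in\mathbb Z^3:k_1+k_2+k_3=0\}$. The hat functions $B_k(x)=\prod_j(1-|x_j-k_j|)_+$ that do not vanish on $\Sigma_\varepsilon$ are those in the six layers $|\ell(k)|\le5/2$. The slab has finitely many cell shapes, so these functions form a Riesz basis of its square-integrable splines. Let $P_\varepsilon$ be the orthogonal projection onto that space.

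Let $T\subset H$ be a bounded fundamental domain of $\Lambda$, and let $T_\varepsilon$ be the part of the slab lying orthogonally over $T$. For $\omega\perp(1,1,1)$, put
$$b_\omega(x)=\sum_j\omega_j\{x_j\}(1-\{x_j\}),$$
where $\{\cdot\}$ denotes the fractional part. Set $\xi=(1,-1,0)$ and $\xi'=(1,1,-2)$. Let $f$ equal $b_\xi$ on $T$, be constant in the normal direction on $T_\varepsilon$, and vanish elsewhere.

*Step 1: what a uniform bound would imply.* Suppose the sup norms are at most $C$ for all rectangular boxes. By self-adjointness, so are the $L^1$ operator norms.

Exhaust $\Sigma_\varepsilon$ by such boxes, and project $f$ on each. Any weak $L^2$ limit of the projections is a square-integrable spline whose residual is orthogonal to every $B_k$. It therefore equals $P_\varepsilon f$. Hence $\|P_\varepsilon f\|_{L^1}\le C\|f\|_{L^1}$, and
$$\sum_{k\in\Lambda}|\langle P_\varepsilon f,f(\cdot-k)\rangle|\le C'\|f\|_{L^2}^2, \tag{16}$$
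with $C'$ independent of $\varepsilon$.

Let $V(\omega)$ be the six-dimensional space of splines with coefficients $c(\ell(k))e^{i\omega\cdot k}$, where $c$ is any function on the six layers. The Fourier transform over $\Lambda$ decomposes $P_\varepsilon$ into the orthogonal projections of $L^2(T_\varepsilon)$ onto the spaces $V(\omega)$ (Helson, 1964). Let $a_\varepsilon(\omega)\in[0,1]$ be the squared norm of the projection of $f/\|f\|_{L^2}$ onto $V(\omega)$. Then (16) says that the Fourier coefficients of $a_\varepsilon$ have absolute sum at most $C'$. Define $a_0$ in the same way, using $L^2(T)$.

A multilinear polynomial that vanishes on an open part of $H$ is a constant multiple of $\ell$. By continuity across faces, a spline vanishing on $H$ is the same multiple of $\ell$ on all cubes meeting $H$. So restriction to $T$ is injective on $V(\omega)$ for every nonzero $\omega$ in the dual torus of $\Lambda$. On $V(0)$ its kernel is spanned by $\ell$.

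It follows that, away from $\omega=0$, the function $a_0$ is continuous and $a_\varepsilon\to a_0$ pointwise as $\varepsilon\to0$. By dominated convergence and Fatou's lemma, $a_0$ has absolutely summable Fourier coefficients. It must therefore have a limit at $\omega=0$.

*Step 2: the limit does not exist.* The piecewise linear interpolant of $x^2$ at the integers is $x^2+\{x\}(1-\{x\})$. Hence, on $T$,
$$\sum_k\ell(k)e^{i\omega\cdot k}B_k=i\,b_\omega+O(\|\omega\|^2).$$
The functions in $V(0)$ are $\Lambda$-periodic and invariant under permutations of the coordinates. Each $b_\omega$ is $\Lambda$-periodic and has zero average over these permutations. It is therefore orthogonal to $V(0)$ in $L^2(T)$.

Consequently, for $\omega\in\{\xi,\xi'\}$, the space $V(t\omega)|_T$ converges to $V(0)|_T\oplus\mathbb Cb_\omega$ as $t\to0$. Exchanging $x_1$ and $x_2$ shows that $b_\xi\perp b_{\xi'}$. Thus $a_0(t\xi)\to1$ while $a_0(t\xi')\to0$, which contradicts Step 1. ∎
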